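# Sharp constants for the Hellinger modulus: affine estimates at every exponent, all estimates at small exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an affine functional on a convex class of densities, with Hellinger modulus $\omega(\varepsilon)\sim A\varepsilon^r$, $0<r<1$. Under two side conditions, Donoho and Liu showed that the minimax affine risk, divided by $\omega^2(n^{-1/2})/4$, tends to $r^r(1-r)^{1-r}$. We study the same ratio without side conditions.

For affine estimates, their constant is the smallest possible and $r^r(2-r)^{2-r}/4^{1-r}$ is the largest. The upper extreme is reached in estimating a mean under a $p$th moment bound, where $r=2-2/p$. In that problem no estimator attains their constant when $r\le0.65$, and we evaluate the asymptotic minimax risk exactly when $r\le2/5$.

For unrestricted estimates we find both extremes when $r$ is small. For $r\le1/25$ the bounded normal mean lower bound holds for every class and is attained. For $r$ below an absolute constant, which we do not compute, the moment problem is the hardest of all.

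## 1. Introduction

We observe $X_1,\dots,X_n$ i.i.d. with density $f$ relative to a $\sigma$-finite measure. The density belongs to a convex class $\mathbf F$, and we estimate an affine functional $T(f)$ under squared error. Write $R_N(n)$ for the minimax risk, and $R_A(n)$ for the minimax risk among affine estimators $e+\sum_i\psi(X_i)$. With $H(f,g)=\|\sqrt f-\sqrt g\|_2$, put

$$\omega(\varepsilon)=\sup\{|T(f)-T(g)|:f,g\in\mathbf F,\ H(f,g)\le\varepsilon\},\qquad \Omega_n=\omega^2(n^{-1/2})/4 .$$

The problem *has exponent* $r$ if $\omega(\varepsilon)\sim A\varepsilon^r$ as $\varepsilon\to0$, with $0<A<\infty$. Throughout, $0<r<1$ and $s=1-r$.

Donoho and Liu (1991b; hereafter [GR III]) introduced the constants

$$\xi_A(r)=r^rs^s,\qquad \xi_N(r)=\sup_{h>0}h^{r-1}\rho_N(\sqrt h,1),$$

where $\rho_N(\tau,1)$ is the minimax risk for a unit-variance normal mean in $[-\tau,\tau]$. They proved

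$$R_A(n)/\Omega_n\to\xi_A(r),\qquad \liminf R_N(n)/\Omega_n\ge\xi_N(r)\tag{1.1}$$

under two conditions. The modulus must be nearly attained by pairs whose ratio tends uniformly to 1, and it must agree asymptotically with a rescaled $L_2$ modulus. Both conditions make the problem resemble white noise. Neither appears in the conclusion, so one may ask how much of (1.1) follows from the modulus alone.

The answer involves two further constants,

$$\zeta_A(r)=\frac{r^r(2-r)^{2-r}}{4^{1-r}},\qquad \zeta_N(r)=\frac{e^{-r}}{s^s}\,\zeta_A(r).$$

We prove that every problem of exponent $r$ satisfies

$$\xi_A(r)\le\liminf\frac{R_A(n)}{\Omega_n}\le\limsup\frac{R_A(n)}{\Omega_n}\le\zeta_A(r).\tag{1.2}$$

If $r$ is below an absolute constant, it also satisfies

$$\xi_N(r)\le\liminf\frac{R_N(n)}{\Omega_n}\le\limsup\frac{R_N(n)}{\Omega_n}\le\zeta_N(r).\tag{1.3}$$

None of these four bounds can be improved in its stated range. A class of nearly even densities attains both lower bounds. Estimation of a mean under the constraint $E|X|^p\le1$ attains both upper bounds.

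The second example also shows that the risk $\xi_A(r)\Omega_n$ cannot in general be recovered by nonlinear methods. Its minimax constant is at least $\zeta_N(r)$ for every $r$, and $\zeta_N(r)>\xi_A(r)$ for $r\le0.65$.

**Table 1.** *Values of the constants*

| $r$ | 0.2 | 0.4 | 0.5 | 0.6 | 2/3 | 0.8 |
|---|---|---|---|---|---|---|
| $\xi_A$ | 0.606 | 0.510 | 0.500 | 0.510 | 0.529 | 0.606 |
| $\zeta_A$ | 0.689 | 0.640 | 0.650 | 0.677 | 0.706 | 0.789 |
| $\zeta_N$ | 0.674 | 0.583 | 0.557 | 0.536 | 0.522 | 0.489 |

## 2. Bounds for affine estimates

We begin with results valid at every sample size. No topological assumption is placed on $\mathbf F$. For $v>0$ define

$$a(v)=\sup_{\varepsilon>0}\frac{2\omega(\varepsilon)}{4+v\varepsilon^2}.$$

Thus $T(f)-T(g)\le a(v)\{2+vH^2(f,g)/2\}$ for all $f,g\in\mathbf F$. The following lemma is the dual form of this inequality.

**Lemma 1.** *Suppose $0<a=a(v)<\infty$. There are a number $e$ and a measurable function $t$, $|t|\le1$, such that for every $f\in\mathbf F$ the quantity $b=(T(f)-e)/a-v\int tf$ satisfies*

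$$v\int\frac{t^2}{1+t}f\le1-b,\qquad v\int\frac{t^2}{1-t}f\le1+b.\tag{2.1}$$

*Proof.* Rescale so that $a=1$. Pointwise maximization and monotone convergence give

$$\frac12H^2(f,g)=\sup_{\|t\|_\infty<1}\int\Big(\frac{tf}{1+t}-\frac{tg}{1-t}\Big).\tag{2.2}$$

The integral is concave in $t$ and affine in $(f,g)$. Let $K$ be the convex hull of finitely many members of $\mathbf F$, and let $\delta>0$. The minimax theorem of Fan (1953) provides one $t$ with

$$\Big\{T(f)-v\int\frac{tf}{1+t}\Big\}-\Big\{T(g)-v\int\frac{tg}{1-t}\Big\}\le2+2\delta,\qquad f,g\in K.$$

Choose $e$ so that the first bracket is always at most $e+1+\delta$ and the second is always at least $e-1-\delta$. This is (2.1) on $K$, with $\delta$ added to the right sides.

For fixed $f$ and $\delta$, the pairs $(e,t)$ satisfying these relaxed inequalities form a compact set, when the unit ball of $L_\infty$ carries the weak* topology. Indeed, $|b|\le1+\delta$ bounds $e$. The integrals in (2.1) are convex and, by Fatou's lemma, lower semicontinuous on $L_2(f)$, hence weakly so. These compact sets have the finite intersection property, and any point common to all of them satisfies (2.1). □

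It helps to restate (2.1) in terms of a measure. Let $G=G_f$ be the image under $t$ of the measure with density $vt^2f/(1-t^2)$. Add atoms at $-1$ and $+1$, of masses half the slack in the first and second inequalities respectively. Then $\int(1\mp t)\,dG=1\mp b$, so $G$ is a probability measure on $[-1,1]$ with mean $b$. If $\sigma^2$ is its variance,

$$v\int t^2f=\int(1-t^2)\,dG=1-b^2-\sigma^2.\tag{2.3}$$

We also fix notation for pairs. Write two members of $\mathbf F$ as $f_\pm=\bar f(1\pm u)$ with $|u|\le1$, and set

$$\tau=\frac{T(f_+)-T(f_-)}2,\qquad J=\int u^2\bar f,\qquad H^2=2\int\big(1-\sqrt{1-u^2}\big)\bar f\ \ge J.$$

Replacing $u$ by $cu$, $0<c<1$, multiplies $\tau$ by $c$ and $H^2$ by at most $c^2$. Hence $\omega(\varepsilon)/\varepsilon$ is nonincreasing.

**Theorem 2.** *For every convex $\mathbf F$, affine $T$ and $n\ge1$,*

$$R_A(n)\le a^2(n)\le\Omega_n.$$

*Proof.* We may assume $0<a(n)<\infty$. Apply Lemma 1 with $v=n$ and use the estimator $e+a\sum_it(X_i)$. Its squared bias is $a^2b^2$, and by (2.3) its variance is at most $a^2(1-b^2)$. The second inequality follows from $\omega(\varepsilon)\le\max(1,\sqrt n\,\varepsilon)\,\omega(n^{-1/2})$. □

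If a pair $f_\pm$ attains the supremum defining $a(n)$, then $t$ must attain the supremum in (2.2) for that pair. So $t=(\sqrt{f_+}-\sqrt{f_-})/(\sqrt{f_+}+\sqrt{f_-})$ wherever $\bar f>0$.

**Lemma 3.** *For $0<\varepsilon<1$,*

$$R_A(n)\ge\frac{\omega^2(\varepsilon)/4}{1+n\varepsilon^2/(1-\varepsilon^2)},\qquad R_N(n)\ge\frac{\omega^2(\varepsilon)}4\max\Big\{\Big(1-\frac{\varepsilon^2}2\Big)^{2n},\ \frac1{\pi^2+n\varepsilon^2}\Big\}.$$

*Proof.* Fix a pair with $0<H\le\varepsilon$. For the estimator $e+n^{-1}\sum\psi(X_i)$ put $c=\int\psi u\bar f$, so that $c^2\le J\operatorname{Var}_{\bar f}\psi$. The average of the risks at $f_\pm$ is at least $(\tau-c)^2+c^2(J^{-1}-1)/n$. Minimizing over $c$ gives

$$R_A(n)\ge\frac{\tau^2}{1+nJ/(1-J)}.\tag{2.4}$$

Let $p_\pm$ be the joint densities of the sample. The Bayes risk for equal weights and the Cauchy–Schwarz inequality give

$$R_N(n)\ge\tau^2\int\frac{2p_+p_-}{p_++p_-}\ge\tau^2\Big(\int\sqrt{p_+p_-}\Big)^2=\tau^2(1-H^2/2)^{2n}.\tag{2.5}$$

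Finally, the family $\bar f(1+\theta u)$ has Fisher information $I(\theta)=\int u^2\bar f/(1+\theta u)$. Its average under the density $(2/\pi)\sqrt{1-\theta^2}$ is exactly $H^2$. Now $I(\theta)+I(-\theta)$ increases with $|\theta|$, while $\cos^2(\pi\theta/2)/\sqrt{1-\theta^2}$ decreases. So the average of $I$ under the prior $\cos^2(\pi\theta/2)$ is at most $H^2$. This prior has information $\pi^2$, and the van Trees inequality [Gill and Levit (1995)] yields $R_N(n)\ge\tau^2/(\pi^2+nH^2)$. □

**Corollary 4.** *Every problem of exponent $r$ satisfies* (1.2).

*Proof.* The modulus is bounded, so for any $\delta>0$ the range $\varepsilon\ge\delta$ contributes only $O(1/v)$ to $a(v)$. Since $\sup_hh^r(1+h/4)^{-2}=\zeta_A(r)$,

$$a^2(v)\sim\zeta_A(r)A^2v^{-r}/4,\qquad v\to\infty.\tag{2.6}$$

For the lower bound take $n\varepsilon^2=r/s$ in Lemma 3. □

## 3. Two exactly solved classes

### 3.1. A mean under a moment bound

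For $1<p<2$ let $\mathbf M_p$ consist of the Lebesgue densities on the line with $\int|x|^pf\le1$. Let $T(f)=\int xf$ and $r=2-2/p$.

**Theorem 5.** *For $\mathbf M_p$ and small $\varepsilon$, $\omega(\varepsilon)=2c\varepsilon^r$, where $c^2=\xi_A(r)/\zeta_A(r)$. Moreover,*

$$n^rR_A(n)\to r^rs^s,\qquad\liminf n^rR_N(n)\ge(r/e)^r.\tag{3.1}$$

*If $p\le5/4$, then*

$$n^rR_N(n)\to(r/e)^r.\tag{3.2}$$

*In units of $\Omega_n$, these two constants are $\zeta_A(r)$ and $\zeta_N(r)$.*

*Proof.* Put $h=2(1-\sqrt{1-u^2})$, so that $u^2=h(1-h/4)$. The maximum of $h^s(1-h/4)$ is $c^2$, reached at $h=4s/(1+s)$. Hence $u^2\le c^2h^r$, with equality at some $u_0\in(0,1)$. By Hölder's inequality, every pair satisfies

$$\tau=\int xu\bar f\le\Big(\int|u|^{2/r}\bar f\Big)^{r/2}\le cH^r .$$

Now let $\bar f$ put mass $w/2$ at each of $\pm w^{-1/p}$ and the rest at $0$. With $u=u_0\operatorname{sgn}x$ we have equality. To obtain densities, spread the atoms over short disjoint intervals and move the outer ones slightly inward. This leaves the experiment unchanged and alters $\tau$ arbitrarily little. The formula for $\omega$ follows, and Corollary 4 gives the upper bound on $R_A$.

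For the lower bounds take instead $u=\operatorname{sgn}x$, so that $\tau^2=w^r$ and $J=w$. With $w=r/(sn)$, (2.4) gives the first part of (3.1). The Bayes risk in (2.5) is $w^r(1-w)^n$, and $w=r/n$ gives the second part. The upper bound in (3.2) is proved in Appendix A. □

The pairs that attain the modulus are thus not the hardest pairs. They lie strictly inside longer segments, whose endpoints have disjoint tails.

The function

$$\log\{\zeta_N(r)/\xi_A(r)\}=-r+(2-r)\log(2-r)-(2-2r)\log(2-2r)$$

is concave, vanishes at $0$, and exceeds $0.004$ at $0.65$. So for $r\le0.65$, no sequence of estimators on $\mathbf M_p$ has maximum risk $\xi_A(r)\Omega_n(1+o(1))$.

### 3.2. Nearly even densities

Let $\mathbf E$ consist of the densities on $[-1,1]$ with $|f(x)-f(-x)|\le|x|\{f(x)+f(-x)\}$, and let

$$T(f)=\int_0^1x^{r-1}\{f(x)-f(-x)\}\,dx.$$

**Theorem 6.** *For this problem $\omega(\varepsilon)\sim2\varepsilon^r$ and $R_A(n)/\Omega_n\to\xi_A(r)$. If $r\le1/25$, then $R_N(n)/\Omega_n\to\xi_N(r)$.*

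*Proof.* For $x>0$ write $f(\pm x)=F(x)(1\pm\alpha(x))/2$, so that $|\alpha(x)|\le x$. Given a second density $(F',\alpha')$, put $\gamma=|\alpha-\alpha'|/2\le x$. Hellinger distance dominates total variation for the two conditional laws of the sign, so $H^2\ge\int\gamma^2\sqrt{FF'}$. Also

$$|\alpha F-\alpha'F'|\le2\gamma\sqrt{FF'}+x|F-F'|.$$

Since $x^{r-1}\gamma\le\gamma^r$, Hölder's inequality gives $\omega(\varepsilon)\le2\varepsilon^r+2\varepsilon$. For the matching lower bound, concentrate $F=F'$ just to the right of a small number $x_0$ and take $\alpha=-\alpha'=x_0$. Then $H\sim x_0$ and $\tau\sim x_0^r$.

Put $h_i=nX_i^2$ and consider

$$\frac1n\sum_i\operatorname{sgn}(X_i)\,|X_i|^{r-1}\frac{h_i}{1+h_i}.\tag{3.3}$$

Its bias is at most $E\{|X_1|^r/(1+h_1)\}$, and its variance is at most $E\{|X_1|^{2r}h_1/(1+h_1)^2\}$. Its risk is therefore at most $E\{|X_1|^{2r}/(1+h_1)\}\le\xi_A(r)n^{-r}$, which matches Corollary 4. For $R_N$, the lower bound is Theorem 8 below and the upper bound is proved in Appendix A. □

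## 4. Bounds for all estimates

The two examples show that (1.2) is sharp for every $r$. For small $r$ they remain extremal when all estimators are allowed.

**Theorem 7.** *There is an absolute constant $r_0\in(0,2/5]$ such that every problem of exponent $r\le r_0$ satisfies $\limsup R_N(n)/\Omega_n\le\zeta_N(r)$.*

**Theorem 8.** *Every problem of exponent $r\le1/25$ satisfies $\liminf R_N(n)/\Omega_n\ge\xi_N(r)$.*

The proofs occupy Appendix B. The estimator for Theorem 7 uses Lemma 1 at two values of $v$. In the first affine sum we keep only one of the terms with $|t|$ near $1$. This is exactly right at the hardest pairs of $\mathbf M_p$, but it gains nothing when the sum consists of many small terms. That case can be recognized from their sum of squares, and we then shrink toward the second affine estimate, which has small variance.

Theorem 8 rests on an inequality for Poisson samples: among pairs at a given small Hellinger distance, the Gaussian limit has the least Bayes risk.

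## 5. Discussion

### 5.1. Relation to other work

Donoho and Liu (1991a) showed that the modulus determines the rate. The constants $\xi_A$ and $\xi_N$ come from the white noise theory of Ibragimov and Has'minskii (1984) and [GR III]. Sacks and Strawderman (1982) showed that nonlinear estimates can improve on minimax linear ones.

The use of convex duality to produce affine estimators in sampling models is due to Juditsky and Nemirovski (2009), who treated confidence intervals through the Hellinger affinity. The closest result for squared error that we know is that of Polyanskiy and Wu (2019). Under compactness assumptions, they bound both risks by a $\chi^2$ modulus to within the factor $(1+\sqrt e)^2\approx7.02$. Lemma 1 follows the same strategy with the dual formula (2.2). Theorem 2 and Lemma 3 give

$$(1-1/(2n))^{2n}\,\Omega_n\le R_N(n)\le R_A(n)\le\Omega_n ,$$

a factor that is at most 4 and tends to $e$. They also show that $nR_N(n)$ and $nR_A(n)$ both tend to $\sup_\varepsilon\omega^2(\varepsilon)/(4\varepsilon^2)$. So in root-$n$ problems the modulus gives the exact constant with no side condition.

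The score $(\sqrt f-\sqrt g)/(\sqrt f+\sqrt g)$ is the one used for robust testing by Baraud and Birgé (2018). The rate for a mean under a moment bound is known, and the pair with disjoint tails appears in Devroye, Lerasle, Lugosi and Oliveira (2016). The contribution of Theorem 5 is the constants.

### 5.2. Larger exponents

We have not found the extremes of $R_N(n)/\Omega_n$ for all $r$. Some restriction in Theorem 7 and in (3.2) is necessary. Lemma 3 bounds the minimax constant below by $\pi^{-2s}\xi_A(r)$, which tends to $1$ as $r\to1$, whereas $\zeta_N(r)\to1/e$. We do not know whether Theorem 8 holds for every $r$.

## Appendix A. Minimax estimates for the two classes

We use two simple facts. First, asymptotic upper bounds may be proved for a Poisson sample. An estimator for mean sample size $n-n^{2/3}$ can be applied to the first $N$ observations, with $N$ Poisson conditioned on $N\le n$. This multiplies its risk by at most $1+o(1)$. Any auxiliary randomization can then be averaged out.

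Second, for $0\le\lambda,r\le\log2$,

$$e^{-\lambda}(1+\lambda-r)+(\lambda-r)^2/4\le e^{-r}.\tag{A.1}$$

This holds because $e^{-r}-e^{-\lambda}(1+\lambda-r)=\int_r^\lambda(y-r)e^{-y}\,dy$.

Below, $\varphi=\varphi(\Gamma)=(1-e^{-\Gamma})/\Gamma$, with $\varphi(0)=1$.

### A.1. Proof of (3.2)

Here $r\le2/5$. Take a Poisson sample of mean size $n$, and put

$$\lambda=n|x|^{-p},\qquad\theta=\operatorname{sgn}x,\qquad L=(\lambda/r)^{r/2},\qquad dG=|x|^pf\,dx .$$

The measure $G$ has mass at most 1, the sample has intensity $\lambda\,dG$, and $(n/r)^{r/2}T=\int\theta L\,dG$. We must estimate this integral with risk at most $e^{-r}$.

Let $\mu=\min(\lambda,2/3)$. For $\lambda\le2/3$ put $B=L$ and $v=0$. For $y=\lambda-2/3>0$ put

$$B=\max\{1,\ L-y/2\},\qquad v=(L-B)^2/y .$$

*Step 1: pointwise inequalities.* We claim

$$B\ge\tfrac32\mu,\qquad B+v\le1+\tfrac12(\mu-r),\qquad v\le(\tfrac12-\tfrac34r)\mu.\tag{A.2}$$

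The first holds because $L/\lambda$ decreases and $B\ge1$ for $\lambda\ge2/3$. The third follows from the second, since $B\ge1$ wherever $v>0$. For $\lambda\le2/3$ the second is the tangent inequality for $L$ at $\lambda=r$.

Suppose then $y>0$, and put $x_1=1/3-r/2\ge2/15$. The weighted arithmetic–geometric mean inequality gives $L\le\lambda/4+2^{p-1}/p$. Since $(2^{p-1}-1)/p\le1/6$ for $p\le5/4$,

$$L\le1+x_1+y/4.\tag{A.3}$$

If $B>1$, then $B+v=L-y/4\le1+x_1$, as required.

If $B=1$, we need $L-1\le\sqrt{x_1y}$. For $y\le4x_1$ this follows from $L-1\le y/2$. At $y=4x_1$ it holds by (A.3), whatever the value of $B$ there. Beyond that point $\lambda\ge6/5>2e/5$, so $L\le(5\lambda/2)^{1/5}$ and

$$\frac{dL}{d\sqrt y}=\frac{r\sqrt y\,L}\lambda\le\frac25\Big(\frac52\Big)^{1/5}y^{1/2}\lambda^{-4/5}<\frac13<\sqrt{x_1}.$$

Here the middle expression is largest at $y=10/9$. This proves (A.2).

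*Step 2: the estimator.* Mark each sample point independently with probability $\mu/\lambda$. Sum $\theta(L-B)/y$ over the unmarked points. To this add the sign of one marked point chosen uniformly, or zero if there is none. The two parts are independent. Write

$$b=\int\theta B\,dG,\quad V=\int v\,dG,\quad\Gamma=\int\mu\,dG\le\tfrac23,\quad d=\int(1-\theta)\mu\,dG,\quad q=1-e^{-\Gamma}.$$

The first part has mean $\int\theta L\,dG-b$ and variance $V$. The second has mean $q-\varphi d$ and second moment $q$. With $g(z)=z^2-2qz+q$, the risk is

$$V+g(b)+2\varphi bd .$$

By symmetry we may assume $b\ge0$.

*Step 3: maximization.* Put $x=(\Gamma-r)/2$ and $\hat B=1+x-V$. Integrating (A.2) gives

$$b+\tfrac32d\le\hat B,\qquad\hat B\ge0.8+0.3\,\Gamma .$$

Using $\varphi\le2/(2+\Gamma)$ and $\Gamma\le2/3$, we obtain

$$q\le\tfrac12,\qquad\hat B-q\ge\tfrac12,\qquad\hat B(1-\tfrac23\varphi)-q\ge\frac{(2-3\Gamma)(0.8-0.3\Gamma)}{3(2+\Gamma)}\ge0.\tag{A.4}$$

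Now

$$g(\hat B)-g(b)-2\varphi bd\ge(\hat B-b)\{\hat B+b-2q-\tfrac43\varphi b\}.$$

The factor in braces is affine in $b$, and by (A.4) it is nonnegative at $b=0$ and at $b=\hat B$. So the risk is at most $V+g(\hat B)$. By (A.4) again, $g'\ge1$ to the right of $\hat B$. Hence the risk is at most

$$g(1+x)=e^{-\Gamma}(1+\Gamma-r)+(\Gamma-r)^2/4,$$

and (A.1) finishes the proof. □

### A.2. The upper bound in Theorem 6

Let $\beta(h)$ be the Bayes risk for estimating a uniform sign $\theta$ from $S\sim N(\theta h,h)$. The Bayes rule is $\tanh S$. The argument of (2.5) gives $\beta(h)\ge e^{-h}$, and clearly $h\beta(h)\le\rho_N(\sqrt h,1)$. So $h^r\beta(h)\le\xi_N$ and $\xi_N\ge(r/e)^r$.

Condition on the $|X_i|$. Let $G$ be the empirical law of the pairs $h_i=nX_i^2$, $\theta_i=\alpha(|X_i|)/|X_i|$. Then $n^{r/2}T$ differs from $\int h^{r/2}\theta\,dG$ by $O(n^{(r-1)/2})$ in $L_2$, uniformly over $\mathbf E$. It suffices to estimate this integral. We split it at $h=1/6$.

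On $\{h\le1/6\}$, whose mass we call $m$, let $\tau,\bar h,T_1,y$ be the integrals of $h^{r/2},h,h^{r/2}\theta,h\theta$ respectively. Estimate $T_1$ by $\tau\tanh S$, where $S$ is the sum of the corresponding $X_i$. For these terms $\sum|X_i|^3\le n^{-1/2}$. Lindeberg's replacement argument therefore shows that the conditional risk is, uniformly up to $o(1)$,

$$K(T_1,y)=E\{\tau\tanh N(y,\bar h)-T_1\}^2 .$$

By symmetry assume $T_1\ge0$. We have $|\partial K/\partial y|\le3\tau^2\le3\tau$. Also $0\le\bar h-y\le(\tau-T_1)/5$, because $h^{r/2-1}\ge5$ on this set. Since $E\tanh N(\bar h,\bar h)\le\bar h\le1/6$,

$$K(T_1,y)-K(T_1,\bar h)\le\tfrac35\tau(\tau-T_1),\qquad K(\tau,\bar h)-K(T_1,\bar h)\ge\tfrac23\tau(\tau-T_1).$$

Thus $K(T_1,y)\le K(\tau,\bar h)=\tau^2\beta(\bar h)$. By Hölder's inequality this is at most $m^{2-r}\xi_N$.

On $\{h>1/6\}$ use the corresponding terms of (3.3), multiplied by $n^{r/2}$. With $\ell=h^{r/2}/(1+h)$ and integrals over this set, their bias is at most $\int\ell\,dG$ and their variance at most $\int h\ell^2\,dG$. The two parts are conditionally independent. As $m^{1-r/2}\le m+r(1-m)/2$, Jensen's inequality bounds the total risk, up to $o(1)$, by

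$$\Big(m^{1-r/2}\sqrt{\xi_N}+\int\ell\,dG\Big)^2+\int h\ell^2dG\le m\xi_N+\int\Big(\frac{h^r}{1+h}+r+\frac{r^2}4\Big)dG .$$

The last integrand is at most $(6/7)6^{-r}+r+r^2/4$. This is less than $(r/e)^r$ for $r\le1/25$: the gap decreases in $r$, and at $r=1/25$ the two values are $0.838\ldots$ and $0.844\ldots$. So the total is at most $\xi_N+o(1)$. □

## Appendix B. Bounds for arbitrary classes

### B.1. Proof of Theorem 7

Let $r\le2/5$ and take a Poisson sample of mean size $n$, with intensity measure $m$ of density $nf$. The letter $C$ denotes absolute constants.

Apply Lemma 1 with $v=n/s$, and let $G,b,\sigma^2$ be as in (2.3). On $\{t\ne0\}$ the image of $m$ under $t$ is $\lambda(t)\,dG$, where $\lambda(t)=s(t^{-2}-1)$. The rescaled target is

$$\tilde T=s(T-e)/a=\int t\,dm+sb .$$

We shall estimate it with risk at most $se^{-r}$ for all large $n$. This gives risk $a^2(n/s)e^{-r}/s$ for $T$, which by (2.6) is asymptotic to $\zeta_N(r)\Omega_n$.

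*Step 1: a first estimate.* Call a point *large* if $t^2\ge4/5$, and *small* otherwise. On large points $\lambda\le1/4$. Let $\Gamma,\Psi,W$ be the $m$-integrals of $1,t,t^2$ over the large points, and let $V$ be that of $t^2$ over the small points. Then

$$\Gamma\le\tfrac14,\qquad V+W=s(1-b^2-\sigma^2).$$

Let $\delta_1$ be the sum of $t$ over the small sample points, plus the value of $t$ at one uniformly chosen large sample point if there is any. The error $Z_1=\delta_1-\tilde T$ has mean $-sb-(1-\varphi)\Psi$ and variance at least $V$. Direct calculation gives

$$EZ_1^2=s(1-\sigma^2)-rsb^2+\Xi,\qquad\Xi=(1-\varphi(\Gamma))(2sb\Psi+2\Psi^2-W)-\Psi^2.\tag{B.1}$$

Since $0\le1-\varphi\le\Gamma/2$, $2sb\Psi-W\le\Gamma$ and $|\Psi|\le\Gamma$, we have $\Xi\le\frac34\Gamma^2-\Psi^2$. Integrating over pairs of large points,

$$\Psi^2=\Gamma W-\tfrac12\iint(t-t')^2\,dm\,dm\ge\tfrac45\Gamma^2-\sigma^2/16 .$$

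Therefore, for every $f$,

$$EZ_1^2\le1-\tfrac{15}{16}\sigma^2-\tfrac1{20}\Gamma^2.\tag{B.2}$$

*Step 2: an exact bound when $|b|$ is near 1.* Suppose $b^2\ge1-\eta$, where $\eta\le1/20$. We have $(\Gamma,\Psi,W)=\int g\,dG$, with

$$g(t)=\lambda(t)\,(1,t,t^2)\,1\{t^2\ge4/5\}.$$

The function $g$ is bounded, and it has bounded second derivative in a neighborhood of $b$ of fixed size. Since $G$ has mean $b$, Taylor's formula and Chebyshev's inequality give

$$\Big|\int g\,dG-g(b)\Big|\le C\sigma^2,\qquad V\le C\sigma^2.\tag{B.3}$$

Both $\int g\,dG$ and $g(b)$ have norm at most $C\eta$. As a function of $(\Gamma,\Psi,W)$, $\Xi$ is smooth and has zero gradient at the origin. So replacing $G$ by the point mass at $b$ changes $\Xi$ by at most $C\eta\sigma^2$.

For that point mass, with $\lambda=\lambda(b)\le1/19$, (B.1) equals

$$s\Big\{e^{-\lambda}(1+\lambda-r)+\frac{1-e^{-\lambda}}{s+\lambda}(\lambda-r)^2\Big\},$$

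which is at most $se^{-r}$ by (A.1). We can therefore fix an absolute $\eta>0$ such that

$$EZ_1^2\le se^{-r}-\sigma^2/4\qquad\text{whenever }b^2\ge1-\eta.\tag{B.4}$$

*Step 3: a correction.* Apply Lemma 1 again, with $v=rn$, to obtain $e',a',t'$. By (2.3), the estimator $e'+ra'\sum t'(X_i)$ of $T$ has bias at most $a'$ and variance at most $ra'^2$. By (2.6), $a'/a\to(rs)^{-r/2}<2$. Rescaling gives an estimator $\delta_2$ of $\tilde T$. For large $n$ its error $Z_2$ satisfies $|EZ_2|\le2$ and $\operatorname{Var}Z_2\le4r$, and each sample point contributes to it an amount $j$ with $|j|\le2r$.

Let $Q$ be the sum of $t^2$ over the small sample points. For a constant $\gamma\in(0,1)$ to be chosen, use

$$\delta=\delta_1-\gamma Q(\delta_1-\delta_2).$$

Its risk is $EZ_1^2-2\gamma D_1+\gamma^2D_2$, where

$$D_1=E\{QZ_1(Z_1-Z_2)\},\qquad D_2=E\{Q^2(Z_1-Z_2)^2\}.$$

For a Poisson process $\Pi$ of intensity $m$, the Mecke formula states that $E\sum_{x\in\Pi}F(x,\Pi)=\int EF(x,\Pi+\delta_x)\,dm$ [Last and Penrose (2017)]. Adding a small point changes $Z_1$ by $t$ and $Z_2$ by $j$. Hence

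$$D_1=\int_{\rm small}t^2\,E\{(Z_1+t)(Z_1+t-Z_2-j)\}\,dm .$$

The second moments of $Z_1$ and $Z_2$ are bounded. Applying the formula twice for $D_2$, we get

$$|D_1|+D_2\le CV.\tag{B.5}$$

Moreover, $E(Z_1+t)^2\ge V$, while

$$|E(Z_1+t)(Z_2+j)|\le3|EZ_1+t|+2\sqrt r,\qquad|EZ_1+t|\le|t-b|+r+\Gamma^2 .$$

The image of $t^2\,dm$ is dominated by $G$, so

$$D_1\ge V^2-C(\sigma+\Gamma^2+\sqrt r).\tag{B.6}$$

*Step 4: conclusion.* If $b^2\ge1-\eta$, then (B.3)–(B.5) bound the risk by $se^{-r}-\sigma^2/4+C\gamma\sigma^2$. This is at most $se^{-r}$ for small $\gamma$.

Otherwise $\eta<1-b^2\le\sigma+2V+2\Gamma$, so that $\sigma^2+V^2+\Gamma^2\ge\eta^2/9$. Combine (B.2), (B.5) and (B.6), and use $C\gamma\sigma\le\sigma^2/4+C^2\gamma^2$. For small $\gamma$ the risk is at most

$$1-\gamma(\sigma^2+V^2+\Gamma^2)+C\gamma^2+C\sqrt r\le1-\gamma\eta^2/9+C\gamma^2+C\sqrt r .$$

Fix an absolute $\gamma$ that is small enough for both cases and satisfies $C\gamma\le\eta^2/18$. Then choose $r_0$ so that the last bound is at most $1-2r$ for $r\le r_0$. Since $1-2r\le se^{-r}$, the proof is complete. □

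### B.2. Proof of Theorem 8

**Lemma B.1.** *Consider a Poisson sample of mean size $n$ from $f_+$ or $f_-$, with equal prior weights. Suppose that $\log(f_+/f_-)$ is bounded on $\{\bar f>0\}$, and that $0<h=nH^2(f_+,f_-)\le1/12$. Then the Bayes risk for estimating the sign is at least $\beta(h)$.*

*Proof.* Let $y=\frac12\log(f_+/f_-)$, and let $p_\pm$ be the densities of the sample. For real $z$,

$$\int p_+^{(1+iz)/2}p_-^{(1-iz)/2}=\exp\Big\{-n\int\sqrt{f_+f_-}\,(\cosh y+iz\sinh y-e^{izy})\Big\}.$$

We use the identities

$$\cosh y+iz\sinh y-e^{izy}=(1+z^2)\int_0^y\sinh(y-x)e^{izx}dx,\qquad n\int\sqrt{f_+f_-}\,(\cosh y-1)=\frac h2 .$$

They show that the transform equals $e^{-qk(z)}$, where $q=h(1+z^2)/2$ and $k$ is the characteristic function of some random variable $U$. Also $\operatorname{Re}k\ge0$. For the Gaussian pair defining $\beta(h)$, the transform is $e^{-q}$.

The probability density $w(z)=\frac12\operatorname{sech}(\pi z/2)$ has characteristic function $\operatorname{sech}x$. So the Bayes risk is

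$$\int\sqrt{p_+p_-}\,\operatorname{sech}\Big(\frac12\log\frac{p_+}{p_-}\Big)=\int w\operatorname{Re}e^{-qk}\,dz,$$

and likewise $\beta(h)=\int we^{-q}\,dz$. Expand along the segment from $1$ to $k$, which lies in the closed right half-plane. Since $|1-k|^2\le2\operatorname{Re}(1-k)$,

$$\operatorname{Re}e^{-qk}-e^{-q}\ge(qe^{-q}-q^2)\operatorname{Re}(1-k)\ge(q-2q^2)\,E(1-\cos zU).$$

Put $S=\operatorname{sech}U$. The Fourier transforms of $(1+z^2)w$ and $(1+z^2)^2w$ at $U$ are $2S^3$ and $24S^5-16S^3$. The Bayes risk therefore exceeds $\beta(h)$ by at least

$$\frac h2\,E\{2(1-S^3)-h(8+16S^3-24S^5)\}.$$

On $[0,1]$ we have $5S^3-3S^5\le2$, that is, $8+16S^3-24S^5\le24(1-S^3)$. So the last display is nonnegative. □

Fix $h\le1/12$ and let $n'=n+n^{2/3}$. Choose a pair nearly attaining $\omega(\sqrt{h/n'})$, and shrink it slightly toward its midpoint to make the log ratio bounded. A Poisson sample of mean size $n'$ contains at least $n$ points with probability tending to 1. Since $\beta$ is decreasing, Lemma B.1 gives

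$$\liminf R_N(n)/\Omega_n\ge\sup_{h\le1/12}h^r\beta(h).\tag{B.7}$$

For $h\le1$ the two-point prior is least favorable for the bounded normal mean [Casella and Strawderman (1981)], so $h^r\beta(h)=h^{r-1}\rho_N(\sqrt h,1)$. For $h\ge1/12$ and $r\le1/25$,

$$h^{r-1}\rho_N(\sqrt h,1)\le\frac{h^r}{1+h}\le\frac{12}{13}\,12^{-r}\le(r/e)^r\le r^r\beta(r).$$

The third inequality holds because $r\log(12r/e)\ge-0.07>\log(12/13)$ in this range. Thus the right side of (B.7) equals $\xi_N(r)$. □
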